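# How Far Can a Learned Transition Kernel Be Rolled Out? A Sharp Statistical Theory of Compounding Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional diffusion models are often trained on one-step transitions and then iterated as simulators. Their statistical theory covers a single step: a $\beta$-Hölder kernel with $d_s$ state and $d_a$ action coordinates is learned from $n$ transitions at rate $n^{-\beta/(2\beta+2d_s+d_a)}$. This paper determines the minimax rate for the law of the state after $H$ steps. With $d=d_s+d_a$, for every $H\ge2$ and up to logarithmic factors, it is
$$\min\Big\{1,\ n^{-\frac{\beta}{2\beta+d}}+\sqrt{H/n}+Hn^{-\beta/d}\Big\}.$$
We assume neither mixing nor a lower bound on the transition density. Two steps are therefore strictly easier to learn than one, and the error stays flat for polynomially many steps. Polynomial accuracy remains possible up to horizon about $n^{\min(1,\beta/d)}$. A single Markov kernel attains the rate at all horizons, and it can be distilled into a conditional diffusion model. The main tool is cyclic cross-fitting, which reuses $O(\log n)$ data folds for up to nearly $n$ steps.

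## 1 Introduction

In model-based reinforcement learning, a conditional generative model receives a state and an action and generates the next state. Diffusion models are now a common choice for this task (Alonso et al., 2024). Fu, Yang, Wang and Chen (2024, Proposition 4.5) gave a statistical guarantee for them. From $n$ independent transitions under an unknown visitation measure, a conditional diffusion model learns a $\beta$-Hölder kernel in total variation at rate $n^{-\beta/(2\beta+2d_s+d_a)}$, up to logarithms and a distribution shift coefficient.

A learned kernel is usually run for many steps, with each output fed back as the next prompt. The standard analysis of such a rollout is the simulation lemma (Kearns and Singh, 2002), which multiplies the one-step error by the horizon $H$. The resulting bound becomes vacuous before $\sqrt n$ steps, however smooth the kernel is. The lemma is tight for a worst-case model with a given one-step error, but this leaves open what the data allow. We ask:

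> *How accurately can the $H$-step law of a Hölder kernel be learned from one-step data?*
> *Can a single one-step model be optimal at every horizon?*

We answer both questions, up to logarithms, for bounded state spaces and a given smooth stochastic policy. Our contributions are as follows.

- We construct one Markov kernel whose $H$-step density has sup-norm error $\tilde O(n^{-\beta/(2\beta+d)}+\sqrt{H/n}+Hn^{-\beta/d})$ for all $H\ge2$ at once (Theorem 3.1). It also attains the usual one-step rate. The result holds for every $\beta>0$ and covers reducible and periodic chains.
- We prove that each of the three terms is necessary, even in average total variation and for estimators tailored to one horizon (Theorem 4.1).
- We show that the same kernel adapts to the mixing time when there is one (Proposition 5.1), and that a conditional diffusion model can inherit its rates (Proposition 5.2).

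### 1.1 Related Work

**One-step estimation.** Transition and conditional density estimation are studied by Lacour (2007) and Li, Neykov and Balakrishnan (2022). Guarantees for conditional diffusion models appear in Fu et al. (2024), Tang, Lin and Yang (2024) and Zhu (2026). Faster rates against smooth test functions are known (Tang and Yang, 2025), and our pilot estimator is of that kind. Closest to our first term, Löffler and Picard (2021) remove one copy of the state dimension from the one-step rate. They assume exponentially decaying singular values. We show that Hölder smoothness alone gives this gain from the second step on.

**Horizon dependence.** The law of total variance gives sharp horizon dependence in tabular models (Azar, Munos and Kappen, 2013), and we borrow that idea. Agarwal, Kakade and Yang (2020) and Li et al. (2020) handle data reuse by leave-one-out arguments, which need at least of order $H$ samples per state-action pair. Our discretization has only $O(\log^2n)$ samples per cell, and its weights are signed.

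Iterating a local smoother goes back at least to Ormoneit and Sen (2002). For the value function of a fixed reward, Chen and Qi (2022) obtain the rate $n^{-\beta/(2\beta+d)}$ at a fixed discount factor. Duan, Wang and Wainwright (2024) and Wang, Qi and Wong (2024) study its dependence on the horizon. Somalwar et al. (2026) compare single-step and multi-step predictors for linear systems. We know of no earlier minimax rate, joint in $n$ and $H$, for the rollout law of a Hölder kernel.

**Functionals under rough designs.** Our last lower bound is related to those of Robins et al. (2009) and Armstrong and Kolesár (2021) for average treatment effects. It uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999).

### Paper Organization

Section 2 describes the model. Section 3 gives the upper bound and an overview of its proof, and Section 4 gives the lower bound. Section 5 treats mixing chains and diffusion models. Proofs are in the appendices.

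### Notation

Constants $c,C$, including those hidden in $\lesssim$, depend only on $\beta,d_s,d_a$ and the radius $B$ below. For a density $\rho$ we write $\rho(v)=\int\rho v$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure.

## 2 Preliminaries

**Hölder functions.** Let $m=\lceil\beta\rceil-1$. The norm $\|f\|_\beta$ is the largest sup-norm of a partial derivative of order at most $m$, plus the largest $(\beta-m)$-Hölder seminorm of one of order $m$. We call $f$ *Hölder* if $\|f\|_\beta\le C$. A *local polynomial* is a polynomial of degree at most $m$ on a cube.

**Transition model.** A prompt $y=(s,a)$ lies in $\mathcal Y=[0,1]^d$, where $d=d_s+d_a$, $d_s\geq1$ and $d_a\ge0$. The next state is $x$.

**Assumption 2.1.** The kernel belongs to the class $\mathcal K$ of conditional densities $p(x|y)$ on $\mathbb R^{d_s}\times\mathcal Y$ that vanish for $x\notin[0,1]^{d_s}$ and satisfy $\|p\|_\beta\le B$.

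This is Assumption 3.1 of Fu et al. (2024), with the next state confined to the cube so that it can be fed back.

**Assumption 2.2.** We observe $n$ i.i.d. pairs with $y_i\sim\mu$ and $x_i\sim p(\cdot|y_i)$. The visitation density $\mu$ is unknown and satisfies $\mu\ge1/B$ on $\mathcal Y$. The rollout policy is a known conditional density $\pi(a|s)$ with $\|\pi\|_\beta\le B$.

**Rollouts.** State-action pairs form a Markov chain with density and operator
$$q(s',a'|y)=p(s'|y)\pi(a'|s'),\qquad Qv(y)=\int q(y'|y)v(y')\,dy'.$$
Write $p_x=p(x|\cdot)$. The density of the state after $H$ steps is
$$p_H(x|y)=(Q^{H-1}p_x)(y).$$
We denote by $\rho Q$ the density reached from $\rho$ in one step. Since $q$ is Hölder in both arguments,
$$\|Qv\|_\beta\le C\|v\|_1,\qquad\|\rho Q\|_\beta\le C\|\rho\|_1.\tag{1}$$
The one-step variance of a function $v$ is $\Gamma v=Q(v^2)-(Qv)^2\ge0$.

## 3 Rollout Estimation

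### 3.1 One Kernel for All Horizons

Let $\delta_n=(\log n)^3/n$ and
$$\psi(H)=\delta_n^{\frac\beta{2\beta+d}}+\sqrt{H\delta_n}+H\delta_n^{\beta/d}.$$

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold. There is a randomized estimator $\hat p\in\mathcal K$, not depending on $H$, such that with probability at least $1-1/n$,*
$$\|\hat p-p\|_\infty\le C\delta_n^{\frac{\beta}{2\beta+2d_s+d_a}}\qquad\text{and}\qquad\|\hat p_H-p_H\|_\infty\le C\psi(H)\quad\text{for all }H\ge2.$$
*Here $\hat p_H$ is the $H$-step rollout of $\hat p$, and the norms are suprema over $(x,y)$.*

The proof is in Appendix A.

**Two steps are easier than one.** At $H=2$ the effective dimension drops from $2d_s+d_a$ to $d_s+d_a$. The hardest one-step errors oscillate in both the prompt and the output. In a rollout of length at least two, each step has its prompt or its output integrated against a smooth function, and these errors average out.

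**Comparison with the simulation lemma.** For a Lipschitz kernel on an interval with no actions, the one-step rate and the simulation lemma give $Hn^{-1/4}$. Theorem 3.1 gives $n^{-1/3}+\sqrt{H/n}$ up to logarithms. At $H=n^{1/4}$, where the first bound becomes vacuous, the second is still polynomially smaller than the one-step error.

### 3.2 Proof Overview

**The first and last steps.** We build a pilot kernel that is accurate at all pairs of resolutions in $x$ and $y$. Integrating its error against a Hölder function of either variable gives $\delta_n^{\beta/(2\beta+d)}$.

**The middle steps.** Here we use local polynomial regression on cells of side about $n^{-1/d}$, the finest scale that the design supports. The bias is about $n^{-\beta/d}$ per step. The noise in one cell is large, but it averages out against the smooth law of the chain. By the law of total variance, the one-step variances along a rollout sum to a constant, which gives $\sqrt{H/n}$.

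**Cyclic cross-fitting.** The variance argument needs each regression to be independent of the function that it receives. Fresh data for each step would leave $n/H$ samples per step and inflate the bias. We instead cycle through $L\asymp\log n$ folds, in a variant of cross-fitting (Chernozhukov et al., 2018).

The input to a fold then depends on that fold, but only through what happened at least $L$ steps earlier. Each regression operator is close to the compact operator $Q$, so it maps a ball into a bounded number of balls of half the radius. After the other $L-1$ folds have acted, all possible inputs lie near a set of $n^{O(1)}$ functions determined by those folds. A union bound over this set replaces independence. The argument uses compactness and needs no spectral gap.

## 4 From Upper Bounds to the Minimax Rate

**Theorem 4.1.** *Let $B$ be large enough in terms of $\beta,d_s,d_a$, and fix any policy as in Assumption 2.2. For all $n\ge C$ and $H\ge2$,*
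$$\inf_{\hat M}\sup_{p,\mu}\ \mathbb E\int_{\mathcal Y}\mathrm{TV}\big(\hat M(\cdot|y),p_H(\cdot|y)\big)\,dy\ \gtrsim\ n^{-\frac\beta{2\beta+d}}+\min\Big\{1,\sqrt{\tfrac Hn}\Big\}+\frac{\min\{1,Hn^{-\beta/d}\}}{(\log n)^{3+2\beta/d}}.$$
*The supremum is over $p,\mu$ satisfying Assumptions 2.1 and 2.2. The infimum is over all possibly randomized estimators, which may depend on $H$.*

The proof is in Appendix B.

**Three regimes.** Theorems 3.1 and 4.1 match up to logarithms. The table shows the horizon at which each regime ends, ignoring logarithms.

| Smoothness | Flat error until | Growth as $\sqrt H$ until | Growth as $H$ until |
|---|---|---|---|
| $\beta\le d/\sqrt2$ | $n^{2\beta^2/(d(2\beta+d))}$ | absent | $n^{\beta/d}$ |
| $d/\sqrt2<\beta<d$ | $n^{d/(2\beta+d)}$ | $n^{2\beta/d-1}$ | $n^{\beta/d}$ |
| $\beta\ge d$ | $n^{d/(2\beta+d)}$ | $n$ | absent |

**Horizon-specific models.** The lower bound allows a separate predictor for each $H$. Over this class, such predictors gain at most logarithmic factors over iterating one well-chosen kernel.

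**Role of the visitation measure.** The hard instances leak slowly from one region to another, and the rollout depends on the average leak rate. Counting leaks limits the relative accuracy of this average to $\sqrt{H/n}$. An unknown visitation density can also oversample the prompts where the leak is slightly higher, on scales too fine to detect. This creates a bias of about $n^{-\beta/d}$, which accumulates linearly.

## 5 Further Applications: Mixing Chains and Diffusion Simulators

### 5.1 Mixing Chains

**Proposition 5.1.** *Suppose also that $\mathrm{TV}(p_\tau(\cdot|y),p_\tau(\cdot|y'))\le1/2$ for some integer $\tau\ge2$ and all $y,y'$. On the event of Theorem 3.1, the same estimator satisfies*
$$\sup_y\mathrm{TV}\big(\hat p_H(\cdot|y),p_H(\cdot|y)\big)\le C\psi(\min\{H,\tau\})\quad\text{for all }H\ge2.$$

The proof is in Appendix C. The fast rates of Fu et al. (2024) assume that $p(x|y)$ dominates a constant multiple of a fixed density. A condition of this form makes $\tau$ a constant, so the error is $\tilde O(n^{-\beta/(2\beta+d)})$ at every horizon $H\geq2$. Without it, Theorem 4.1 shows that errors must eventually compound.

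### 5.2 Diffusion Simulators

We use the following consequence of Theorem 4.2 of Fu et al. (2024). Suppose a conditional density is Hölder, has a sub-Gaussian envelope, and has bounded KL divergence from the standard Gaussian. Then their classifier-free training on $M$ i.i.d. pairs gives expected total variation error at most $CM^{-c}$, averaged over the prompt.

**Proposition 5.2.** *Draw $M=\lceil n^{C}\rceil$ synthetic pairs with $y$ uniform and $x\sim\hat p(\cdot|y)$. Train a conditional diffusion model $p^{\rm dm}$ on them as above, and clip its outputs to the state cube. For $C$ large enough and every $H\ge2$,*
$$\mathbb E\int_{\mathcal Y}\mathrm{TV}\big(p^{\rm dm}_H(\cdot|y),p_H(\cdot|y)\big)\,dy\lesssim\psi(H).$$
*For $H=1$ the same holds with the one-step rate of Theorem 3.1.*

The proof is in Appendix C. The statistical gain here comes from $\hat p$. We do not claim that score matching on the original transitions attains these rates.

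## 6 Conclusion

We have found the minimax rate for rolling out a Hölder transition kernel, up to logarithms and at every horizon. The error falls from the first step to the second, stays flat, and then grows as $\sqrt H$ or $H$. Our estimator uses the policy and involves two projections onto $\mathcal K$, for which we claim no efficient algorithm. It remains open whether direct score matching attains the rate. We also leave open the rates for a known visitation measure and for deterministic policies with continuous actions.

# Appendix

## A Proof of Theorem 3.1

All densities are bounded by a constant, so we may assume that $n$ is large.

### A.1 Construction and Key Steps

**Local weights.** Split the unit cube into $J$ congruent subcubes and take any point $z_j$ in each. Let $u$ be a vector whose entries form an orthonormal basis of the local polynomials. For a large constant $J$, the Riemann sum $G=J^{-1}\sum_ju(z_j)u(z_j)^\top$ is within $1/2$ of the identity. The polynomials $w_j(y)=J^{-1}u(y)^\top G^{-1}u(z_j)$ are then bounded by $C$, and $\sum_jw_jf(z_j)=f$ for every local polynomial $f$.

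**Folds.** Let $L=\lceil3\log_2n\rceil$ and $N=\lceil C_0\log n\rceil$, where the large constant $C_0$ is fixed below. Let $K$ be the largest power of $2^d$ with $2BJK(L+1)N\le n$. Partition $\mathcal Y$ into $K$ cells of side $\ell=K^{-1/d}$, and each cell into $J$ subcubes. Put $\delta=(\log n)/K$. Then $\delta\asymp\delta_n$ and $\ell^d\le\delta$.

By Assumption 2.2 and the Chernoff bound, with probability at least $1-n^{-2}$ every subcube contains at least $(L+1)N$ prompts. We condition on the prompts from now on and assume this event. Using only the prompts, form disjoint folds $F_0,\dots,F_L$, each with $N$ observations in every subcube.

Within a fold and a cell, arrange the observations in $N$ groups with one per subcube. Let $W_i$ be $1/N$ times the rescaled local weight of observation $i$ in its group, extended by zero outside its cell. Taylor's theorem gives, for every fold,
$$|W_i|\le C/N,\qquad\Big\|\sum_{i\in F_l}W_if(y_i)-f\Big\|_\infty\le C\ell^\beta\|f\|_\beta.\tag{2}$$

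Draw $a_i'\sim\pi(\cdot|x_i)$ and set $y_i'=(x_i,a_i')$. The $y'_i$ are independent with laws $q(\cdot|y_i)$. Define
$$A_lv=\sum_{i\in F_l}W_i\,v(y_i'),\qquad1\le l\le L,$$
and extend the index periodically by $A_{l+L}=A_l$. Each $A_l$ has norm at most $C$ on bounded functions. It maps into the space $\mathcal V$ of functions that are local polynomials on every cell.

The proof has three steps.

- **Step 1** builds a pilot kernel from $F_0$ (Lemma A.1).
- **Step 2** controls one application of $A_l$ to a fixed function (Lemma A.2).
- **Step 3** bounds the number of possible inputs (Lemma A.3) and sums the errors along a rollout (Proposition A.4).

### A.2 Formal Statements in Steps 1–3

Write $r=\delta^{\beta/(2\beta+d)}$ and $\varepsilon_m=\sqrt{m\delta}+m\delta^{\beta/d}$.

**Lemma A.1 (Pilot kernel).** *There is $\tilde p\in\mathcal K$, computed from $F_0$, with the following property. With probability at least $1-n^{-2}$, the error $\Delta=\tilde p-p$ satisfies $\|\Delta\|_\infty\lesssim\delta^{\beta/(2\beta+d+d_s)}$ and, for all $V$ and $\rho$,*
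$$\sup_y\Big|\int\Delta(x|y)V(x)\,dx\Big|\lesssim r\|V\|_\beta,\qquad\sup_x\Big|\int\Delta(x|y)\rho(y)\,dy\Big|\lesssim r\|\rho\|_\beta.$$

Let $\tilde q$ and $\tilde Q$ be defined from $\tilde p$ as in Section 2.

**Lemma A.2 (One step).** *Fix $C_1$, and let $C_0$ be large enough. Let $v$ be a fixed function with $\|v\|_\infty\le2$, and let $\rho$ be a fixed Hölder probability density. With probability at least $1-n^{-C_1}$, the error $\eta=A_lv-Qv$ satisfies*
$$|\rho(\eta)|+|\rho(\eta\,Qv)|\le C\big(\sqrt{\delta\,\rho(\Gamma v)}+\delta+\ell^\beta\big),\tag{3}$$
$$\rho(\eta^2)\le\tfrac14\rho(\Gamma v)+C(\delta+\ell^\beta),\tag{4}$$
$$\|\eta\|_\infty\le\tfrac14.\tag{5}$$
*Here $C$ may depend on $C_1$.*

**Lemma A.3 (Few possible inputs).** *Let $C_0$ be large enough. The set*
$$\mathcal U_l=\{A_{l-1}A_{l-2}\cdots A_{l-L+1}u:\ u\in\mathcal V,\ \|u\|_\infty\le2\}$$
*is determined by the folds other than $F_l$. With probability at least $1-n^{-3}$, it is covered by $n^{C}$ sup-norm balls of radius $1/(2n)$. The exponent $C$ does not depend on $C_0$.*

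**Proposition A.4 (Many steps).** *Let $\Phi=\{\tilde p_x/B:x\in[0,1]^{d_s}\}$ and $\mathcal R=\{q(\cdot|y),\tilde q(\cdot|y):y\in\mathcal Y\}$. There is a constant $c_0>0$ such that, with probability at least $1-n^{-2}$,*
$$|\rho(A_m\cdots A_1\varphi-Q^m\varphi)|\le C\varepsilon_m$$
*for all $\varphi\in\Phi$, all $\rho\in\mathcal R$ and all $m\ge0$ with $\varepsilon_m\le c_0$.*

### A.3 Proof of Theorem 3.1

Define $\check p_1=\tilde p$ and, for $H\ge2$,
$$\check p_H(x|\cdot)=\tilde QA_{H-2}\cdots A_1\tilde p_x.$$
The error $\check p_H(x|\cdot)-p_H(x|\cdot)$ equals
$$\tilde Q(A_{H-2}\cdots A_1-Q^{H-2})\tilde p_x+(\tilde Q-Q)Q^{H-2}\tilde p_x+Q^{H-1}(\tilde p_x-p_x).$$
If $\varepsilon_H\le c_0$, the first term is $O(\varepsilon_H)$ by Proposition A.4. The second term integrates $\Delta$ against
$$V(s')=\int\pi(a'|s')\,(Q^{H-2}\tilde p_x)(s',a')\,da',$$
which is Hölder by (1), or by $\tilde p\in\mathcal K$ when $H=2$. The third term integrates $\Delta$ against $q(\cdot|y)Q^{H-2}$, which is also Hölder. By Lemma A.1, both terms are $O(r)$. Hence $\|\check p_H-p_H\|_\infty\lesssim\psi(H)$.

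Set $\omega_1=\delta^{\beta/(2\beta+d+d_s)}$ and $\omega_H=\psi(H)$ for $H\geq2$. Choose $\hat p$ to minimize
$$\max_H\ \|p'_H-\check p_H\|_\infty/\omega_H$$
over $p'\in\mathcal K$. The maximum runs over $H=1$ and the finitely many $H$ with $\varepsilon_H\le c_0$. A measurable minimizer exists because $\mathcal K$ is compact in sup-norm and the objective is continuous.

The objective is at most $C$ at $p'=p$, so the triangle inequality proves the theorem for these $H$. For all other $H$ we have $\psi(H)\ge c$, and the bound is trivial. The total failure probability is at most $3n^{-2}\le1/n$. ∎

### A.4 Proof of Proposition A.4

**Uniform one-step bounds.** Fix $l\in\{1,\dots,L\}$ and condition on all folds other than $F_l$. Let $\mathcal S_l$ consist of the functions of sup-norm at most $2$ in
$$\mathcal U_l\cup\{A_{l-1}\cdots A_1\varphi:\varphi\in\Phi\}.$$
Let $\mathcal R^*=\{\rho Q^j:\rho\in\mathcal R,\ 0\le j\le n\}$. Both sets are now fixed, and by (1) the members of $\mathcal R^*$ are Hölder probability densities.

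The families $\Phi$ and $\mathcal R$ are Hölder-continuous images of cubes. A product of at most $L$ operators $A_j$ has norm at most $C^L=n^{O(1)}$ on bounded functions. Also $\|(\rho-\rho')Q^j\|_\infty\le C\|\rho-\rho'\|_\infty$ for all $j$. On the event of Lemma A.3, the set $\mathcal S_l\times\mathcal R^*$ therefore has an internal $1/n$-net in sup-norm of size $n^{C_2}$, where $C_2$ does not depend on $C_0$.

Apply Lemma A.2 to each pair in the net, with $C_1=C_2+3$. This fixes $C_0$. Moving $v$ and $\rho$ by $1/n$ changes $\eta$, $Qv$ and $\rho(\Gamma v)$ by $O(1/n)$, and $1/n\le\delta$. A union bound over $l$ now gives the following with probability at least $1-n^{-2}$. For every $l$, inequalities (3) and (4) hold on all of $\mathcal S_l\times\mathcal R^*$ with a larger $C$, and (5) holds with $1/2$ in place of $1/4$. We work on this event.

**The iterates lie in these sets.** Put $v_0=\varphi$, $v_k=A_kv_{k-1}$ and $\eta_k=v_k-Qv_{k-1}$. Suppose that
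$$\|v_j\|_\infty\le2\quad\text{for all }j\le m.\tag{6}$$
We claim that $v_{k-1}\in\mathcal S_l$ whenever $k\le m+1$ and $l\equiv k\pmod L$. For $k\le L$ this is immediate. For $k>L$ it follows from $v_{k-1}=A_{k-1}\cdots A_{k-L+1}v_{k-L}$ and $v_{k-L}\in\mathcal V$. So the one-step bounds apply to $\eta_1,\dots,\eta_{m+1}$.

**Total variance.** Assume (6) and $\varepsilon_m\le1$, which implies $m\le n$. Fix $\rho\in\mathcal R$ and put
$$\rho_k=\rho Q^{m-k},\qquad\gamma_k=\rho_k(\Gamma v_{k-1}),\qquad S=\sum_{k=1}^m\gamma_k.$$
Since $\rho_kQ=\rho_{k-1}$ and $v_k=Qv_{k-1}+\eta_k$,
$$\gamma_k=\rho_{k-1}(v_{k-1}^2)-\rho_k(v_k^2)+2\rho_k(\eta_kQv_{k-1})+\rho_k(\eta_k^2).$$
Sum over $k$. The first two terms telescope to at most $\rho_0(\varphi^2)\le1$. By (3), (4) and Cauchy–Schwarz,
$$S\le1+C\sqrt{m\delta S}+Cm(\delta+\ell^\beta)+S/4.$$
As $m\delta\le1$ and $m\ell^\beta\le1$, this gives $S\le C$. Using (3) again,
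$$|\rho(v_m-Q^m\varphi)|=\Big|\sum_{k=1}^m\rho_k(\eta_k)\Big|\le C\sqrt{m\delta S}+Cm(\delta+\ell^\beta)\le C\varepsilon_m.\tag{7}$$

**Closing the induction.** Taking $\rho=q(\cdot|y)$ in (7) shows that $\|Qv_m\|_\infty\le1+C\varepsilon_m$. Hence
$$\|v_{m+1}\|_\infty\le1+C\varepsilon_m+\tfrac12\le2$$
if $\varepsilon_m\le c_0$ and $c_0$ is small. Since (6) holds for $m=0$, induction proves (6) and (7) for all $m$ with $\varepsilon_m\le c_0$. ∎

### A.5 Proofs of Supporting Lemmas

**Proof of Lemma A.1.** For dyadic $g,h\le1$, let $\Pi_g^y$ and $\Pi_h^x$ be the orthogonal projections onto local polynomials on the grid of side $g$ in $y$ and of side $h$ in $x$. They are bounded in sup-norm. They approximate Hölder functions within $Cg^\beta$ and $Ch^\beta$, respectively.

Let $p^0(dx|y)=\sum_{i\in F_0}W_i(y)\delta_{x_i}(dx)$, where $\delta_{x_i}$ is a point mass. If $k_h$ is the kernel of $\Pi_h^x$, then
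$$\Pi_g^y\Pi_h^xp^0(x|y)=\sum_{i\in F_0}(\Pi_g^yW_i)(y)\,k_h(x,x_i).$$
Assume $g^dh^{d_s}\ge\delta$, which implies $g\ge\ell$. At most $JKNg^d$ of the weights in this sum are nonzero, and each has size at most $C/(KNg^d)$. Both $|k_h|$ and $\mathbb Ek_h(x,x_i)^2$ are at most $Ch^{-d_s}$. By (2), the mean of the sum is within $C\ell^\beta$ of $\Pi_g^y\Pi_h^xp$.

The sup-norm of a piecewise polynomial is controlled by its values at a bounded number of points in each piece. Bernstein's inequality and a union bound therefore give, with probability at least $1-n^{-2}$ and for all such $g,h$,
$$\|\Pi_g^y\Pi_h^x(p^0-p)\|_\infty\lesssim\sqrt{\delta/(g^dh^{d_s})}+\ell^\beta.\tag{8}$$
Choose $\tilde p\in\mathcal K$ to minimize the largest ratio of the two sides of (8), with $\tilde p$ in place of $p$. Then (8) holds with $\Delta$ in place of $p^0-p$, and $\|\Delta\|_\beta\le2B$. Taking $g=h\asymp\delta^{1/(2\beta+d+d_s)}$ bounds $\|\Delta\|_\infty$.

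Next we claim that, for all dyadic $g$ and $h$,
$$\|\Pi_h^x\Delta\|_\infty\lesssim(\delta/h^{d_s})^{\frac\beta{2\beta+d}},\qquad\|\Pi_g^y\Delta\|_\infty\lesssim(\delta/g^d)^{\frac\beta{2\beta+d}}.\tag{9}$$
Let $t$ be the ratio in parentheses. The claim is trivial if $t>1$. Otherwise, project in the other variable at the smallest dyadic scale $b\ge t^{1/(2\beta+d)}$. Since $b^{d_s}\ge b^d\ge t$, (8) applies. The resulting bound is $C(\sqrt{t/b^d}+\ell^\beta+b^\beta)\lesssim t^{\beta/(2\beta+d)}$.

Finally, write $V=\sum_hV_h$, where $V_1=\Pi_1^xV$ and $V_h=(\Pi_h^x-\Pi_{2h}^x)V$ for $h<1$. Then $\|V_h\|_\infty\lesssim h^\beta\|V\|_\beta$ and $\int\Delta V_h\,dx=\int(\Pi_h^x\Delta)V_h\,dx$. By (9),
$$\Big|\int\Delta V\,dx\Big|\lesssim r\|V\|_\beta\sum_hh^{\beta-\frac{\beta d_s}{2\beta+d}}\lesssim r\|V\|_\beta.$$
The same argument applies to $\rho$, with the positive exponent $\beta-\beta d/(2\beta+d)$. ∎

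**Proof of Lemma A.2.** We first show that nonnegative Hölder functions $f,g$ satisfy, on every cell $I$,
$$\sup_If\cdot\sup_Ig\le C\Big(K\int_Ifg+\ell^\beta\Big).\tag{10}$$
A product of nonzero polynomials is nonzero. By compactness and scaling, local polynomials $f_0,g_0$ therefore satisfy $\sup_I|f_0|\sup_I|g_0|\le CK\int_I|f_0g_0|$. Apply this to the Taylor polynomials of $f$ and $g$, which have error $O(\ell^\beta)$, to get (10).

By (1), $\Gamma v$ is Hölder. Summing (10) over the cells gives
$$\Sigma:=\frac1K\sum_I\sup_I\rho\cdot\sup_I\Gamma v\le C\big(\rho(\Gamma v)+\ell^\beta\big).\tag{11}$$
By (1) and (2), $\|\eta-Z\|_\infty\le C\ell^\beta$, where
$$Z=\sum_{i\in F_l}W_i\zeta_i,\qquad\zeta_i=v(y_i')-Qv(y_i).$$
The $\zeta_i$ are independent, centered and bounded by $4$, with variances $\Gamma v(y_i)$.

For (3), let $w$ be $\rho$ or $\rho\,Qv$, so that $|w|\le2\rho$. For $y_i\in I$, we have $|\int wW_i|\le C\sup_I\rho/(KN)$. Thus $\int wZ$ is a sum of independent centered terms bounded by $C/(KN)$, with total variance at most $C\Sigma/(KN)$. Bernstein's inequality and (11) give (3), using $\sqrt{\delta\ell^\beta}\le\delta+\ell^\beta$.

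For (4), the variables $\int_I\rho Z^2$ are independent across cells and lie in $[0,C/K]$. Their means sum to at most $C\Sigma/N$. By Bernstein's inequality, their sum is at most twice its mean plus $C(\log n)/K$, with the required probability. Since $N\to\infty$, (11) gives (4).

For (5), each coefficient of $Z$ on a rescaled cell is a sum of $JN$ independent centered terms bounded by $C/N$. Hoeffding's inequality gives $\mathbb P(\|Z\|_\infty>1/8)\le CKe^{-cN}$. This is small enough when $C_0$ is large. ∎

**Proof of Lemma A.3.** We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Y_i$ be independent centered $D\times D$ matrices with $\|Y_i\|\le R$, and suppose that $\|\sum\mathbb EY_iY_i^*\|$ and $\|\sum\mathbb EY_i^*Y_i\|$ are at most $\sigma^2$. Then
$$\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge t\Big)\le2D\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).$$

Give $\mathcal V$ the $L^2$ norm. For $i$ in a fold $F_j$, set $Y_iv=W_i\,(v(y_i')-Qv(y_i))$. Point evaluation on $\mathcal V$ has norm at most $C\sqrt K$, and $\|W_i\|_2\le C/(N\sqrt K)$. So $\|Y_i\|\le C/N$. Since $q$ is bounded,
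$$\sum_i\mathbb E\|Y_iv\|_2^2\le\frac{C\,JKN}{KN^2}\|v\|_2^2\le\frac CN\|v\|_2^2.$$
Since each cell holds $JN$ observations of the fold,
$$\sum_i\|Y_i^*w\|_2^2\le CK\sum_i\langle w,W_i\rangle^2\le\frac CN\|w\|_2^2.$$
Thus $\|\sum Y_i\|\le1/16$ except with probability $CKe^{-cN}$. By (1) and (2), the bias of $A_j$ has operator norm $O(\ell^\beta)$. So with probability at least $1-n^{-3}$,
$$\|(A_j-Q)v\|_2\le\tfrac18\|v\|_2\quad\text{for all }v\in\mathcal V\text{ and all }j\not\equiv l.$$

By (1) and the Arzelà–Ascoli theorem, $Q$ maps the unit ball of $L^2$ into $M_0$ balls of radius $1/8$, for a constant $M_0$. Each of these $A_j$ therefore maps the unit ball of $\mathcal V$ into $M_0$ balls of radius $1/2$ with centers in $\mathcal V$. By linearity and iteration, $\mathcal U_l$ is covered by $M_0^{L-1}\le n^C$ balls of $\mathcal V$ of radius $2^{2-L}$. Their sup-norm radius is at most $C\sqrt K\,2^{2-L}\le1/(2n)$. ∎

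## B Proof of Theorem 4.1

### B.1 A Family of Leaking Chains

Let $\mathcal Y_0,\mathcal Y_1,\mathcal Y_2$ be the slabs of $\mathcal Y$ in which the first state coordinate lies in $[0,\frac15]$, $[\frac25,\frac35]$ and $[\frac45,1]$. Let $\nu_1,\nu_2$ be smooth densities on $\mathbb R^{d_s}$ supported on the states of $\mathcal Y_1$ and $\mathcal Y_2$. For a Hölder function $\theta:\mathcal Y\to[0,1]$, set
$$p(x|y)=(1-\theta(y))\nu_1(x)+\theta(y)\nu_2(x).$$
Observing $x_i$ is equivalent to observing a Bernoulli label with mean $\theta(y_i)$.

Take smooth cutoffs $\chi_0,\chi_2$ with values in $[0,1]$ and disjoint supports. They equal $1$ on $\mathcal Y_0$ and $\mathcal Y_2$ respectively, and both vanish on $\mathcal Y_1$. Define
$$\theta_\lambda=\tfrac12\chi_0+\chi_2+\lambda(1-\chi_0-\chi_2),\qquad\lambda_0=\frac1{2H}.$$
Every $\theta$ below equals $1$ on $\mathcal Y_2$, so that slab is absorbing. Every resulting kernel lies in $\mathcal K$ when $B$ is large.

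Let $q_1(s,a)=\nu_1(s)\pi(a|s)$. The probability of being in $\mathcal Y_1$ after $H$ steps from $y$ is
$$(1-\theta(y))\,U(\bar\lambda),\qquad\text{where }U(\lambda)=(1-\lambda)^{H-1}\text{ and }\bar\lambda=q_1(\theta).\tag{12}$$
We have $U(\lambda_0)\ge1/2$, and $|U'|\ge H/(2e)$ on $[0,1/H]$.

If $\theta=1/2$ on $\mathcal Y_0$, averaging (12) over $\mathcal Y_0$ turns any $\hat M$ into an estimator of $U(\bar\lambda)$. Its error is at most $C$ times the loss of $\hat M$. It suffices to prove the three terms of the theorem separately.

### B.2 The Flat Term

Take $\mu$ uniform and $h=n^{-1/(2\beta+d)}$. Add to $\theta_{\lambda_0}$ about $h^{-d}$ disjoint smooth bumps in $\mathcal Y_0$, of width $h$ and height $\pm ch^\beta$. Then $\bar\lambda=\lambda_0$. By (12), $\hat M$ yields an estimator of $\theta$ whose $L^1(\mathcal Y_0)$ error is at most twice the loss.

Flipping one sign changes $\theta$ by order $h^{\beta+d}$ in $L^1$. It changes the law of the data by $O(c^2nh^{2\beta+d})=O(c^2)$ in KL divergence. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives a risk of order at least $h^\beta$.

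### B.3 The Square-Root Term

Take $\mu$ uniform, and compare $\theta_{\lambda_0}$ with $\theta_{\lambda_1}$. Here $\lambda_1=(1+t)\lambda_0$ and $t=\frac12\min\{1,\sqrt{H/n}\}$. By joint convexity, the KL divergence between the laws of the data is at most
$$n\,\mathrm{KL}\big(\mathrm{Ber}(\lambda_1)\,\|\,\mathrm{Ber}(\lambda_0)\big)\le2n\lambda_0t^2\le\tfrac14.$$
Since $|U(\lambda_1)-U(\lambda_0)|\ge t/(4e)$, the two-point method gives a risk of order at least $t$.

### B.4 The Linear Term

**Moment matching.** Let $k=\lceil\log n\rceil$. The Lagrange weights that extrapolate from the nodes $1^2,\dots,k^2$ to $0$ are
$$c_i=\prod_{j\ne i}\frac{j^2}{j^2-i^2}=(-1)^{i-1}\frac{2(k!)^2}{(k-i)!\,(k+i)!}.$$
They satisfy $|c_i|\le2$ and
$$\sum_{i=1}^kc_if(i^2)=f(0)\quad\text{for every polynomial }f\text{ of degree less than }k.\tag{13}$$
Let $i_1,\dots,i_n$ be independent indices, with $\mathbb P(i_j=i)$ proportional to $|c_i|$. For a hypothesis $\sigma\in\{-1,1\}$, put $\xi_j=\sigma\,\mathrm{sign}(c_{i_j})$. Taking $f=1$ in (13) gives $\sigma\,\mathbb E\xi_j=1/\sum_i|c_i|\ge1/(2k)$.

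**The two priors.** The Hölder probability density $q_1$ is at least $1/2$ on some cube of constant side, which lies in $\mathcal Y_1$. Let $h^d=1/(nk^2)$. For large $n$, this cube contains $n$ disjoint cells $I_j$ of side $h$. Choose also $n$ disjoint partner cells $I_j'\subset\mathcal Y_0$ of side $h$.

Let $\phi_j$ be a fixed nonzero smooth bump with values in $[0,1]$, rescaled to be supported in $I_j$. Set
$$\theta=\theta_{\lambda_0}+\kappa\sum_j\xi_j\phi_j,\qquad\kappa=c\min\{h^\beta,1/H\}.$$
For small $c$, this function is Hölder and takes values in $[0,1/H]$ on $\mathcal Y_1$. With $b=1+k^2/2$, define the visitation density
$$\mu=i_j^2/2\ \text{ on }I_j,\qquad\mu=b-i_j^2/2\ \text{ on }I_j',\qquad\mu=1/2\ \text{ elsewhere}.$$
Then $\mu\ge1/2$ and $\int\mu=\frac12(1-2nh^d)+nh^db=1$. Each pair $I_j\cup I_j'$ has the same mass $bh^d\le1/n$.

**The priors are indistinguishable.** Let $E$ be the event that every pair contains fewer than $k$ prompts. For every parameter value,
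$$\mathbb P(E^c)\le n\binom nkn^{-k}\le n/k!\to0.$$
The part of the likelihood that depends on the parameters factorizes over pairs. Suppose $I_j$ contains $n_j$ prompts and $I_j'$ contains $n_j'$. The factor of pair $j$ has the form
$$(i_j^2/2)^{n_j}\,(b-i_j^2/2)^{n_j'}\,(\alpha_j+\alpha_j'\xi_j),$$
because any function of $\xi_j\in\{-1,1\}$ is affine. The coefficients $\alpha_j,\alpha_j'$ depend only on the data, and $\alpha_j'=0$ if $n_j=0$.

After averaging over $i_j$, the part that depends on $\sigma$ is proportional to
$$\alpha_j'\sum_ic_i\,(i^2/2)^{n_j}(b-i^2/2)^{n_j'}.$$
On $E$ this is zero: either $\alpha_j'=0$, or (13) applies to a polynomial that vanishes at $0$. The two mixture densities thus agree on $E$, and their total variation distance is at most $n/k!$.

**The rollouts differ.** We have $\bar\lambda-\lambda_0=\kappa\sum_j\xi_jq_1(\phi_j)$, with $q_1(\phi_j)\asymp h^d$. By Chebyshev's inequality, with prior probability $1-O(k^2/n)$,
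$$\sigma(\bar\lambda-\lambda_0)\ge c\kappa nh^d/k=c\kappa/k^3.$$
In that case $\sigma\,(U(\lambda_0)-U(\bar\lambda))\ge cH\kappa/k^3$.

An estimator of $U(\bar\lambda)$ with error below this gap reveals $\sigma$ by comparison with $U(\lambda_0)$. But every test of a uniformly random $\sigma$ errs with probability at least $1/2-o(1)$. The risk is therefore at least a constant times
$$\frac{H\kappa}{k^3}\gtrsim\frac{\min\{1,Hn^{-\beta/d}\}}{(\log n)^{3+2\beta/d}}.\qquad∎$$

## C Proofs for Section 5

**Proof of Proposition 5.1.** Let $e_H=\sup_y\mathrm{TV}(\hat p_H(\cdot|y),p_H(\cdot|y))$, and let $\hat Q$ be the operator of $\hat p$. Both chains draw actions from $\pi$, so $e_H$ is also the largest distance between their state-action laws. For a probability law $\rho$ and $H>\tau$,
$$\rho\hat Q^H-\rho Q^H=\rho\hat Q^{H-\tau}(\hat Q^\tau-Q^\tau)+(\rho\hat Q^{H-\tau}-\rho Q^{H-\tau})Q^\tau.$$
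By assumption, $Q^\tau$ contracts total variation by a factor of $1/2$. Hence $e_H\le e_\tau+e_{H-\tau}/2$.

For $H>\tau+1$, iterate this until the remaining horizon $H'$ lies in $[2,\tau+1]$. Theorem 3.1 gives $e_H\le2e_\tau+e_{H'}\lesssim\psi(\tau)$. For $H\le\tau+1$, Theorem 3.1 applies directly. ∎

**Proof of Proposition 5.2.** Every member of $\mathcal K$ is bounded, is supported in the unit cube, and is Hölder of order $\min\{\beta,1/2\}$ in the convention of Fu et al. (2024). Their theorem therefore applies to $\hat p$, conditionally on the data. For $M$ a large enough power of $n$, it gives $\mathbb E\,D\le1/n$, where
$$D=\int_{\mathcal Y}\mathrm{TV}\big(p^{\rm dm}(\cdot|y),\hat p(\cdot|y)\big)\,dy.$$
Clipping does not increase this distance.

Start the chains of $p^{\rm dm}$ and $\hat p$ from the same uniform prompt, and couple them maximally at each step. The state-action density of the $\hat p$ chain is always at most $C$. So the chains first separate at any given step with probability at most $CD$. The expected average distance between their $H$-step laws is thus at most $\min\{1,CH/n\}\lesssim\sqrt{H/n}$. Theorem 3.1 and the triangle inequality complete the proof. ∎
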